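# A Short Proof of the Oracle Inequality for Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the oracle inequality of Ando and Zhang for multi-category transductive learning, which underlies their analysis of Laplacian normalization. We prove it with the original assumptions and constants, for every exponent $p>0$, without subgradients, optimality equations, or a stability estimate. The argument compares objective values at four points on a line segment, one of which is chosen where the loss at the held-out node crosses a fixed level. We also give short derivations of the resulting bounds in terms of graph cuts and pure components.

## 1 Introduction

A widely used approach to semi-supervised learning fits the labeled nodes of a graph while penalizing variation along its edges [9, 10]. Its accuracy depends on how the penalty is normalized. Ando and Zhang [1] (see [3] for the journal version) explained this dependence through one general result, their Theorem 1. It bounds the expected classification error by the best regularized risk plus a moment of the kernel diagonal. All of their generalization bounds for graphs are deduced from it.

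The proof in [1] follows the leave-one-out analysis of [7] and its binary-classification application in [8]. It writes subgradient optimality equations for two training sets that differ in one node, subtracts them, and uses monotonicity of subgradients to bound the change in the fitted scores. A second lemma converts this stability estimate into a statement about classification errors. The result is then averaged over the held-out node, a device that goes back to [4].

Stability can also be derived from strong convexity or Bregman divergences, as in [2] and [6, Chapter 13]. Oberman [5] recently used this route on graphs, obtaining an oracle inequality for the surrogate loss with the ordinary trace. These arguments apply a Lipschitz bound between the two fitted scores. The theorem of [1] assumes such a bound only where the loss is small, and the score responsible for a classification error lies outside that region. So these arguments do not, as they stand, give the theorem.

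Our aim is to remove the stability estimate from the proof. We move the two minimizers toward each other by equal amounts, an idea due to Bousquet and Elisseeff [2, Lemma 20]. What we add is the choice of step: *we stop where the loss at the held-out node reaches the boundary of the small-loss region*. The Lipschitz assumption covers the distance traveled, and the margin assumption bounds the remaining distance from below. The regularizer decreases in proportion to the product of these two distances. The first distance therefore cancels, and the exact constant of [1] follows with no passage to a limit. This one comparison replaces both lemmas of [1] and the subdifferential calculus behind them. The final averaging is the usual one.

Section 2 states the theorem, and Appendix A contains its entire proof. Sections 3 and 4 give consequences and are not needed for that proof.

## 2 The Transductive Model and the Oracle Inequality

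The nodes $1,\dots,m$ carry fixed labels $y_j\in\{1,\dots,K\}$. The learner sees the labels on a uniformly random subset $Z_n$ of size $n$, where $1\le n<m$. A score array $f=[f_{j,k}]\in R^{mK}$ has rows $f_j$ and columns $f_{\cdot,k}$. At node $j$ it predicts a class of largest score, with ties broken by any rule. We write $\mathbf{err}(f_j,y_j)$ for the indicator that this prediction is wrong.

Fix a symmetric positive definite matrix $\mathbf K\in R^{m\times m}$ and a scalar loss $\phi_0:R\times\{0,1\}\to R$. With $\delta$ denoting the Kronecker symbol, put

$$
\phi(f_j,y_j)=\sum_{k=1}^K\phi_0(f_{j,k},\delta_{k,y_j}),
\qquad
f^T\mathbf Q_{\mathbf K}f=\sum_{k=1}^K f_{\cdot,k}^T\mathbf K^{-1}f_{\cdot,k}.
$$

Given $\lambda>0$, define for any set $Z$ of nodes

$$
\hat f(Z)=\arg\min_{f\in R^{mK}}J_Z(f),
\qquad
J_Z(f)=\sum_{j\in Z}\phi(f_j,y_j)+\lambda n\,f^T\mathbf Q_{\mathbf K}f .
\tag{1}
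$$

The coefficient $\lambda n$ stays the same whatever the size of $Z$. For a non-negative convex loss, $J_Z$ is strictly convex and coercive, so the minimizer exists and is unique. The learner outputs $\hat f(Z_n)$, whose expected error is

$$
\mathcal E_n=\mathbf E_{Z_n}\frac1{m-n}\sum_{j\notin Z_n}\mathbf{err}(\hat f_j(Z_n),y_j).
$$

For $p>0$, let $\mathbf{tr}_p(\mathbf K)=\big(\frac1m\sum_j\mathbf K_{j,j}^p\big)^{1/p}$. The following theorem is proved in Appendix A.

**Theorem 1** *Let $a,b,c>0$, and write $I_z=\{x:\phi_0(x,z)\le a\}$ for $z\in\{0,1\}$. Suppose that*

- *each $\phi_0(\cdot,z)$ is non-negative and convex;*
- *$|\phi_0(x,z)-\phi_0(x',z)|\le b|x-x'|$ for all $x,x'\in I_z$;*
- *$c=\inf I_1-\sup I_0$.*

*Then*

$$
\mathcal E_n\le\frac1a\inf_{f\in R^{mK}}\left[\frac1m\sum_{j=1}^m\phi(f_j,y_j)+\frac{\lambda n}{n+1}f^T\mathbf Q_{\mathbf K}f\right]+\frac{|\{j:b\mathbf K_{j,j}\ge\lambda nc\}|}{m}.
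\tag{2}
$$

*Consequently, for every $p>0$,*

$$
\mathcal E_n\le\frac1a\inf_{f\in R^{mK}}\left[\frac1m\sum_{j=1}^m\phi(f_j,y_j)+\lambda f^T\mathbf Q_{\mathbf K}f\right]+\left(\frac{b\,\mathbf{tr}_p(\mathbf K)}{\lambda nc}\right)^p.
\tag{3}
$$

Inequality (3) is Theorem 1 of [1], where the vector loss $\phi$ in the bound is printed as $\phi_0$. The sharper form (2) is not stated there, although it can be extracted from that proof as well. It shows that $p$ enters only through Markov's inequality:

$$
\frac{|\{j:b\mathbf K_{j,j}\ge\lambda nc\}|}{m}
\le\frac1m\sum_{j=1}^m\left(\frac{b\mathbf K_{j,j}}{\lambda nc}\right)^p
=\left(\frac{b\,\mathbf{tr}_p(\mathbf K)}{\lambda nc}\right)^p.
\tag{4}
$$

Least squares illustrates why the Lipschitz condition is local. The loss $\phi_0(x,z)=(x-z)^2$ has no global Lipschitz constant. With $a=1/16$, however, we have $I_z=[z-\frac14,z+\frac14]$, and the theorem applies with $b=c=1/2$.

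## 3 Graph Cut Bounds

We now recover Theorems 2 and 4 of [1]. Let $G$ be a graph on the nodes with symmetric weights $w_{j,j'}\ge0$, whose edges are the pairs of positive weight. Its Laplacian $\mathcal L$ is the symmetric matrix with $x^T\mathcal Lx=\frac12\sum_{j,j'}w_{j,j'}(x_j-x_{j'})^2$. For $\alpha>0$ and a diagonal matrix $\mathbf S$ of positive scaling factors $\mathbf S_j$, set

$$
\mathcal L_{\mathbf S}=\mathbf S^{-1/2}\mathcal L\mathbf S^{-1/2},
\qquad
\mathbf K^{-1}=\alpha\mathbf S^{-1}+\mathcal L_{\mathbf S},
\qquad
s=\sum_{j=1}^m\mathbf S_j^{-1}.
$$

Throughout this section, the loss satisfies the conditions of Theorem 1 and $\phi_0(0,0)=\phi_0(1,1)=0$. The definitions below are those of [1].

### 3.1 Generalization in terms of the cut

**Definition 1** *With sums over ordered pairs, the normalized cut of the labeling $y$ is*

$$
\mathbf{cut}(\mathcal L_{\mathbf S},y)=\sum_{y_j\ne y_{j'}}\frac{w_{j,j'}}2\left(\mathbf S_j^{-1}+\mathbf S_{j'}^{-1}\right)+\sum_{y_j=y_{j'}}\frac{w_{j,j'}}2\left(\mathbf S_j^{-1/2}-\mathbf S_{j'}^{-1/2}\right)^2 .
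$$

**Theorem 2** *For each $p>0$, some $\lambda>0$ independent of $Z_n$ gives*

$$
\mathcal E_n\le C_p\left(\frac{(\alpha s+\mathbf{cut}(\mathcal L_{\mathbf S},y))\,\mathbf{tr}_p(\mathbf K)}{n+1}\right)^{p/(p+1)},
$$

*where $C_p=(b/(ac))^{p/(p+1)}\big(p^{1/(p+1)}+p^{-p/(p+1)}\big)$.*

**Proof** As in [1], take $f_{j,k}=\delta_{k,y_j}$. This array has zero loss, and $f^T\mathbf Q_{\mathbf K}f=\alpha s+\mathbf{cut}(\mathcal L_{\mathbf S},y)$. Put $\tau=\lambda nc/b$ and $D=b\,f^T\mathbf Q_{\mathbf K}f/(ac(n+1))$. By (2) and (4),

$$
\mathcal E_n\le D\tau+(\mathbf{tr}_p(\mathbf K)/\tau)^p .
$$

Choose $\lambda$ so that $\tau^{p+1}=p\,\mathbf{tr}_p(\mathbf K)^p/D$. ■

### 3.2 Pure components

**Definition 2** *A pure subgraph of $G$ is given by a partition of the nodes into sets $V_1,\dots,V_q$ such that $y$ is constant on each $V_\ell$ and the subgraph $G_\ell$ induced on $V_\ell$ is connected. Write $m_\ell=|V_\ell|$, and let $\lambda_2(G_\ell)$ be the second smallest eigenvalue of the Laplacian of $G_\ell$. If $m_\ell=1$, set $1/\lambda_2(G_\ell)=0$.*

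**Theorem 3** *Fix a pure subgraph and $p\ge1$. Let $s_\ell(p)=\sum_{j\in V_\ell}\mathbf S_j^p$ and*

$$
A=\left(\sum_{\ell=1}^q\frac{s_\ell(p)/m}{m_\ell^p}\right)^{1/p},
\qquad
B=\left(\sum_{\ell=1}^q\frac{s_\ell(p)/m}{\lambda_2(G_\ell)^p}\right)^{1/p}.
$$

*Then some $\alpha,\lambda>0$ independent of $Z_n$ give*

$$
\mathcal E_n\le\frac{C_p}{n^{p/(p+1)}}\left(\sqrt{sA}+\sqrt{\mathbf{cut}(\mathcal L_{\mathbf S},y)\,B}\right)^{2p/(p+1)}.
$$

**Proof** Fix $j\in V_\ell$, and let $x=(\alpha\mathbf I+\mathcal L)^{-1}e_j$, where $e_j$ is the $j$-th coordinate vector. Then $\mathbf K_{j,j}=\mathbf S_jx_j$, so $x_j>0$. Let $\bar x$ be the mean of $x$ over $V_\ell$. Keeping only the nodes and edges of $G_\ell$, and then applying the Cauchy–Schwarz inequality, we get

$$
x_j=x^T(\alpha\mathbf I+\mathcal L)x
\ge\alpha m_\ell\bar x^2+\lambda_2(G_\ell)(x_j-\bar x)^2
\ge\frac{x_j^2}{(\alpha m_\ell)^{-1}+\lambda_2(G_\ell)^{-1}} .
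$$

When $m_\ell=1$, the terms involving $\lambda_2$ are absent. Hence $\mathbf K_{j,j}\le\mathbf S_j\big((\alpha m_\ell)^{-1}+\lambda_2(G_\ell)^{-1}\big)$, and Minkowski's inequality gives $\mathbf{tr}_p(\mathbf K)\le A/\alpha+B$. With $C=\mathbf{cut}(\mathcal L_{\mathbf S},y)$,

$$
\inf_{\alpha>0}\,(\alpha s+C)(A/\alpha+B)=\big(\sqrt{sA}+\sqrt{CB}\big)^2>0 .
$$

Choose $\alpha$ for which the product is within a factor $(n+1)/n$ of this infimum, and apply Theorem 2. ■

The same diagonal estimate is obtained in [1] by comparing two matrix inverses and computing one of them explicitly. The scaling recommended there, $\mathbf S_j=m_\ell$ on $V_\ell$, gives $A=1$ and $s=q$.

## 4 Dimension Reduction

Dimension reduction leads to a kernel $\mathbf K$ that is only positive semi-definite. In that case, restrict the columns of $f$ to the range of $\mathbf K$, both in (1) and in the infima of Theorem 1, and read $\mathbf K^{-1}$ as the pseudo-inverse. The proof in Appendix A applies unchanged: inequality (5) holds on the range of $\mathbf K$, and the comparison points lie on a segment in that range.

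For an orthogonal projection of rank $r$ and $p=1$, the last term of (3) becomes $br/(\lambda nmc)$. This is the form used in Section 4 of [1].

## 5 Conclusion

The oracle inequality of Ando and Zhang does not require an estimate of how far the fitted scores move when a label is added. It is enough to compare objective values after one finite step, stopped at the level set that appears in the hypotheses. This gives the original constants and covers singular kernels with no further argument.

## A Proof of Theorem 1

For $x\in R^m$, write $\|x\|=(x^T\mathbf K^{-1}x)^{1/2}$. Since $x_i=(\mathbf Ke_i)^T\mathbf K^{-1}x$, where $e_i$ is the $i$-th coordinate vector, the Cauchy–Schwarz inequality gives

$$
|x_i|\le\mathbf K_{i,i}^{1/2}\,\|x\|.
\tag{5}
$$

**Lemma 1** *Let $i\notin Z_n$ and $T=Z_n\cup\{i\}$. If $\hat f(Z_n)$ misclassifies node $i$ and $\phi(\hat f_i(T),y_i)<a$, then $b\mathbf K_{i,i}\ge\lambda nc$.*

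**Proof** Some score $\hat f_{i,k}(Z_n)$ is at distance at least $c/2$ from its target set $I=I_{\delta_{k,y_i}}$. Otherwise the true class would score above the midpoint of the gap between $I_0$ and $I_1$, and every other class below it.

Fix such a $k$. Let $g$ and $h$ be the $k$-th columns of $\hat f(Z_n)$ and $\hat f(T)$, and let $\psi=\phi_0(\cdot,\delta_{k,y_i})$. Because (1) separates over columns, $g$ minimizes

$$
F(x)=\sum_{j\in Z_n}\phi_0(x_j,\delta_{k,y_j})+\lambda n\|x\|^2,
$$

and $h$ minimizes $F(x)+\psi(x_i)$.

We have $\psi(h_i)<a<\psi(g_i)$, so by continuity there is $t\in(0,1)$ such that $u=h+t(g-h)$ satisfies $\psi(u_i)=a$. Thus $u_i$ and $h_i$ are distinct points of $I$, and $|g_i-u_i|\ge c/2$.

Let $v=g+t(h-g)$. Passing from the pair $g,h$ to the pair $v,u$ cannot increase the sum of the two values of a convex function. It lowers the sum of the squared norms by exactly $2t(1-t)\|g-h\|^2=2\|g-u\|\,\|u-h\|$. These two facts, the minimality of $g$ and $h$, and the Lipschitz condition on $I$ give

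$$
2\lambda n\|g-u\|\,\|u-h\|
\;\le\;\underbrace{F(g)-F(v)}_{\le\,0}+\underbrace{F(h)-F(u)}_{\le\,\psi(u_i)-\psi(h_i)}
\;\le\; b\,|u_i-h_i| .
$$

Multiply by $\mathbf K_{i,i}$. By (5), the left side is then at least $2\lambda n|g_i-u_i|\,|u_i-h_i|\ge\lambda nc\,|u_i-h_i|$. Cancel $|u_i-h_i|$. ■

To prove Theorem 1, draw $Z_n$, draw $i$ uniformly from its complement, and let $T=Z_n\cup\{i\}$. Then $\mathcal E_n$ is the probability that $\hat f(Z_n)$ misclassifies $i$, so Lemma 1 gives

$$
\mathcal E_n\le\mathbf P\big(\phi(\hat f_i(T),y_i)\ge a\big)+\mathbf P\big(b\mathbf K_{i,i}\ge\lambda nc\big).
$$

Since $i$ is uniform over all nodes, the second probability is the last term of (2). For the first, note that $T$ is a uniform subset of size $n+1$ and that, given $T$, the node $i$ is uniform in $T$. Hence for every fixed $f$, Markov's inequality and the minimality of $\hat f(T)$ give

$$
\begin{aligned}
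a\,\mathbf P\big(\phi(\hat f_i(T),y_i)\ge a\big)
&\le\frac1{n+1}\,\mathbf E\sum_{j\in T}\phi(\hat f_j(T),y_j)\\
&\le\frac{\mathbf E\,J_T(f)}{n+1}
=\frac1m\sum_{j=1}^m\phi(f_j,y_j)+\frac{\lambda n}{n+1}f^T\mathbf Q_{\mathbf K}f .
\end{aligned}
$$

This proves (2), and (3) follows by (4). ■
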